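# How Many Copies Does Growing Need? A Sharp Threshold for Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Growing enlarges a probabilistic circuit (PC) by making two copies of each unit and perturbing them, so that training can resume. We ask how many copies are needed to guarantee that the grown circuit is not a local maximum of the likelihood, unless it already fits the data exactly. For latent tree circuits, which include hidden Chow-Liu trees, we give the exact answer: $m\ge 2$ copies suffice if and only if $\sum_v(\deg v-m)_+\le 1$, where $v$ ranges over the hidden nodes. Thus doubling can fail on every tree with at least four observed variables, while tripling works for hidden Markov models of any length and width. On large trees, the failure occurs for suitable data at every full-rank parameter setting with fewer hidden states than categories. Our positive results come from a new kind of noise that makes the copies differ without changing the distribution. After it is applied, one step of EM almost surely improves the likelihood.

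## 1 Introduction

Probabilistic circuits (PCs) [4] are generative models in which likelihoods and marginals can be computed exactly. Their parameters are usually learned by expectation-maximization (EM), which can stall well before the data are explained. Dang, Liu and Van den Broeck [5] obtain much better circuits by alternating training with *pruning* and *growing*. Growing doubles every unit, connects the copies, and adds noise to the weights.

A doubled circuit can represent a better distribution whenever the original one is imperfect. Training, however, starts next to the point at which all copies agree. If that point is a local maximum, EM with small noise never uses the new capacity.

In this work, we ask whether two is the right number of copies. Existing theory suggests that it is: to second order, splitting a component into two positively weighted parts is as good as splitting it into any number [16]. We show that higher orders give a different answer, which depends on the degrees in the circuit and not on its width or depth.

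- **Enough copies always work.** For a structured-decomposable PC whose products have at most $k$ inputs, $k+1$ copies rule out a spurious local maximum at the grown point, for all parameters and all data (Theorem 1).
- **The threshold is exact.** For every latent tree we determine the least sufficient number of copies (Theorem 2). It is three for hidden Markov models (HMMs), and $d-1$ for mixtures of products over $d\ge3$ variables.
- **Width does not replace copies.** On large trees, every full-rank model with fewer hidden states than categories can be trapped below the threshold (Theorem 3).
- **Structure matters.** With binary products, three copies suffice for structured-decomposable PCs, while other PCs can need $d-1$ (Proposition 4).

## 2 Probabilistic Circuits and Growing

**Definition 1 (Probabilistic Circuit).** A PC over variables $X_1,\dots,X_d$ with finite domains is a rooted DAG whose units compute

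$$
p_n(x)=\begin{cases}\theta_n(x_i)&\text{if $n$ is an input unit on $X_i$,}\\ \prod_{c\in\mathrm{ch}(n)}p_c(x)&\text{if $n$ is a product unit,}\\ \sum_{c\in\mathrm{ch}(n)}\theta_n(c)\,p_c(x)&\text{if $n$ is a sum unit,}\end{cases}
$$

where each $\theta_n$ is a probability vector. The root $r$ is a sum unit and computes the distribution $p$. The children of a product are sum or input units with disjoint scopes, and the children of a sum have equal scopes.

We assume that all parameters are positive: edges of weight zero have been pruned and the inputs are smoothed. The data are described by a distribution $p^*$, empirical or not, and $\mathcal{LL}(p)=\sum_xp^*(x)\log p(x)$.

**Definition 2 (Growing).** The $m$-fold grown circuit has copies $n^1,\dots,n^m$ of each non-root unit $n$. A product $n^j$ has children $c^j$ for $c\in\mathrm{ch}(n)$. A copy of a sum unit, and likewise the root, has all copies of its original children as children. At the *grown point* $\theta^{[m]}$, every input copy keeps its distribution and the edge to $c^i$ has weight $\theta_n(c)/m$.

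The operation of [5] is the case $m=2$, followed by noise on the sum weights. Applying it $g$ times without noise gives $m=2^g$. We write $\hat p$ and $\hat{\mathbb E}$ for the distribution and expectation of the grown circuit. At the grown point, $\hat p=p$.

**Definition 3 (Trap).** The grown point is a *trap* for $p^*$ if $p\ne p^*$ and it is a local maximum, not necessarily strict, of the grown circuit's log-likelihood. The number $m$ is *safe* for a PC if the grown point is not a trap for any $p^*$.

For $m\ge2$, a trap is never a global maximum. The grown circuit can approximate $(1-\tau)p+\tau\delta_x$ arbitrarily well, and this mixture beats $p$ when $p^*(x)>p(x)$ and $\tau$ is small. That improvement, however, moves some parameters a long way.

## 3 Escaping Local Maxima via Silent Noise

Perturbing the copies has two effects. It may capture a dependence that the model has missed, but it also creates correlations among the inputs of each product. If the missed dependence involves many variables, the gain is of high order in the perturbation and the unwanted correlations outweigh it. We therefore look for perturbations that create no correlations.

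**One product unit.** Let a product have inputs $a$ and $b$. With three copies, both can be perturbed at no cost, since

$$(a+u)(b+v)+(a-u)(b+v)+a(b-2v)=3ab .$$

To extend this identity, let $w$ be a positive probability vector on $[m]$. For $1\le i<m$, define the Helmert vector

$$y_i=\Big(\underbrace{1,\dots,1}_{i},\ -\frac{w_1+\dots+w_i}{w_{i+1}},\ 0,\dots,0\Big).$$

Then $\mathbb E_wy_i=0$, and $y_iy_{i'}=y_i$ entrywise for $i<i'$. Hence

$$\mathbb E_w\prod_{i\in S}y_i=0\qquad\text{for every nonempty }S\subseteq[m-1].\tag{1}$$

Unless stated otherwise, $w$ is uniform.

**The whole circuit.** A *$k$-labeling* gives each non-root sum or input unit a label $\lambda(n)\in[k]$, so that the children of any product have distinct labels. In a structured-decomposable PC the scopes form a tree, and we can label a unit by the position of its scope among its siblings. Then $k$ is the largest fan-in of a product. Every PC has a $d$-labeling, given by the first variable in each scope.

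**Definition 4 (Silent Noise).** Fix a $k$-labeling and $m\ge k+1$. For each non-root sum or input unit $n$, choose a vector $\eta_n$ whose entries sum to zero, and give $n^j$ the parameters

$$\theta^{[m]}_n+y_{\lambda(n)}(j)\,\eta_n .\tag{2}$$

The root is left unchanged.

These are valid parameters when $\eta$ is small. The next lemma consists of polynomial identities, so it also holds when some entries of (2) are negative.

**Lemma 1 (Silent noise is invisible and expressive).**

(a) For every $\eta$ and every non-root unit $n$, we have $\frac1m\sum_j\hat p_{n^j}=p_n$. In particular, $\hat p=p$.

(b) Let $\theta'$ be any parameters for the original circuit, with zeros allowed, and let $p'_n$ be the resulting outputs. There is an $\eta$ such that $\hat p_{n^1}=p'_n$ for every non-root $n$.

The likelihood is therefore constant on a linear family through the grown point, while the first copies range over all circuits of the original shape. The gradient at the root is a polynomial on this family. If it is nonzero anywhere, it is nonzero arbitrarily close to the grown point.

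**Theorem 1 (Sufficiency of $k+1$ copies).** If a PC has a $k$-labeling, then every $m\ge k+1$ is safe for it. Moreover, if $p\neq p^*$, then for almost every small $\eta$, silent noise followed by one full-batch EM step gives a log-likelihood strictly above $\mathcal{LL}(p)$.

The same argument handles tied parameters.

**Corollary 1 (Homogeneous HMMs).** Consider a time-homogeneous HMM with positive parameters and a free initial distribution, fitted to sequences of a fixed length. If it is not a global maximizer of the likelihood, then tripling its states gives a point that is not a local maximum among time-homogeneous HMMs.

The proofs are in Appendix A.2.

## 4 The Exact Number of Copies

A *latent tree* $T$ has observed variables at its leaves and a hidden variable $Z_v$ at each internal node $v$. Once a hidden root is chosen, a model on $T$ becomes a PC. Each state of $v$ gives a product unit, which has one sum or input unit for each child of $v$. We call $m$ *safe for $T$* if it is safe for all such PCs, whatever their numbers of states, pruned edges and parameters.

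A hidden Chow-Liu tree (HCLT) [9] is the case in which every hidden node has one observed neighbor. Its hidden degrees are those of the Chow-Liu tree plus one.

**Theorem 2 (Threshold for latent trees).** An integer $m\ge2$ is safe for $T$ if and only if

$$\sum_{v\ \mathrm{hidden}}(\deg v-m)_+\le1 .$$

See Appendices A.3 and A.4. If $\Delta\ge3$ is the largest degree, the least safe $m\ge 2$ is $\Delta-1$ when only one node attains $\Delta$, and $\Delta$ otherwise.

| Architecture | Copies needed | Consecutive doublings |
|---|---|---|
| HMM with untied parameters, length at least 4 | $3$ | $2$ |
| Mixture of products over $d\ge3$ variables | $d-1$ | $\lceil\log_2(d-1)\rceil$ |
| HCLT with two hidden nodes of largest degree $\Delta$ | $\Delta$ | $\lceil\log_2\Delta\rceil$ |

Since $\sum_v(\deg v-2)=d-2$, a single doubling is safe exactly when $d\le3$.

**Traps at generic parameters.** The traps in Theorem 2 use circuits with one hidden state per node. In a wide circuit, one might expect the copies of one state to cancel the correlations created by the copies of another. On large trees this does not remove the traps.

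Call a latent tree PC *nondegenerate* if its layers are fully connected, every hidden node has $h$ states, every observed variable has $q>h$ values, and all transition and emission matrices have rank $h$. The rank condition holds for almost all parameters. The image experiments of [5] start from HCLTs with $h\le128$ and $q=256$.

**Theorem 3 (Every nondegenerate circuit can be trapped).** For all $m\ge2$ and $q>h\ge1$, there is an $N$ with the following property. If $T$ has at least $N$ hidden nodes of degree greater than $m$, then $m$ is unsafe for every nondegenerate PC on $T$ with these values of $h$ and $q$.

The proof, in Appendix A.5, shows that a perturbation which preserves the distribution cannot carry a new interaction through such nodes. It also shows that traps can be costly: a doubled chain can be trapped $\Omega(d)$ nats below $\mathcal{LL}(p^*)$.

**Unstructured circuits.** In Theorem 1, the number of labels cannot be replaced by the fan-in.

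**Proposition 4 (Shared inputs).** For every $d\ge4$, there is a PC with $O(d^3)$ units and only binary products for which every $m$ with $2\le m\le d-2$ is unsafe.

This is nearly the worst case, because $d+1$ copies are safe for every PC. The proof is in Appendix A.4.

**Consequences for training.** A trap also holds EM when small noise is injected.

**Proposition 5 (EM stays in a trap).** Every trap has a neighborhood from which no full-batch EM iterate has log-likelihood above $\mathcal{LL}(p)$.

See Appendix A.1. At a trap, the Gaussian noise of [5] followed by full-batch EM therefore fails to improve with probability tending to one as the variance tends to zero.

## 5 Related Work

Splitting components and retraining has a long history in mixture models [15] and latent-variable grammars [12]. Net2Net [3] widens neural networks while preserving their function. We study the PC operation of Dang et al. [5], whose theoretical results concern pruning. Shao and Liu [13] prove that EM and gradient methods preserve exact symmetry between latent states. Our traps persist after that symmetry is broken.

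The closest analyses are second-order. Fukumizu, Akaho and Amari [6] classify duplicated mixture components by a Hessian-like matrix. Wu, Wang and Liu [16] use such a matrix to split neurons optimally, and Wu et al. [17] escape more points by allowing negative weights, which PCs do not have. These criteria are inconclusive when the matrix vanishes. Our results cover all orders and show that the number of copies then matters.

Haeffele and Vidal [7] prove global optimality for local optima of positively homogeneous models that contain an entirely zero component. At a grown point, by contrast, every copy is in use.

We borrow two ideas. Moving within a level set before applying first-order conditions is a device from the study of deep linear networks [8]. Vectors whose entrywise products have mean zero, and parity as a hard target for mixtures of products, both appear in Chen and Moitra [2]. We also use a Kneser-type dimension inequality [10, 11] and Łojasiewicz inequalities [1, 14].

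## 6 Conclusions

The number of copies that makes growing locally effective on a latent tree is determined by its degrees. Two copies are too few beyond three variables. With $k+1$ copies, correlated noise guarantees progress without first losing likelihood.

These are worst-case statements for categorical inputs. The traps use specially constructed data, the constant $N$ may be large, and we prove no lower bound on the size of the improvement in Theorem 1. We have not tested silent noise experimentally. Whether independent noise usually escapes above the threshold remains open.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

[2] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[3] T. Chen, I. Goodfellow, and J. Shlens. Net2Net: accelerating learning via knowledge transfer. *ICLR*, 2016.

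[4] Y. Choi, A. Vergari, and G. Van den Broeck. Probabilistic circuits: a unifying framework for tractable probabilistic models. Technical report, 2020.

[5] M. Dang, A. Liu, and G. Van den Broeck. Sparse probabilistic circuits via pruning and growing. *NeurIPS*, 2022.

[6] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. *NeurIPS*, 2002.

[7] B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv preprint, 2015.

[8] T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018.

[9] A. Liu and G. Van den Broeck. Tractable regularization of probabilistic circuits. *NeurIPS*, 2021.

[10] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 2023.

[11] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Transactions on Information Theory*, 2015.

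[12] S. Petrov, L. Barrett, R. Thibaux, and D. Klein. Learning accurate, compact, and interpretable tree annotation. *COLING-ACL*, 2006.

[13] Z. Shao and A. Liu. Latent state utilization in probabilistic circuits. arXiv:2610.24315, 2026.

[14] P. Solernó. Effective Łojasiewicz inequalities in semialgebraic geometry. *Applicable Algebra in Engineering, Communication and Computing*, 1991.

[15] N. Ueda, R. Nakano, Z. Ghahramani, and G. Hinton. SMEM algorithm for mixture models. *Neural Computation*, 2000.

[16] L. Wu, D. Wang, and Q. Liu. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

[17] L. Wu, M. Ye, Q. Lei, J. D. Lee, and Q. Liu. Steepest descent neural architecture optimization: escaping local optimum with signed neural splitting. arXiv preprint, 2020.

## A Proofs

We write $\epsilon=\|\hat p-p\|_1$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to parameters tending to the grown point, and constants may depend on the circuit.

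### A.1 EM Near a Positive Point

Let $F_n>0$ be the flow of unit $n$, that is, its posterior probability of being visited, averaged over $p^*$. EM sets $\theta_n^+(a)=\theta_n(a)\,\partial_{n,a}\mathcal{LL}/F_n$, and its gain is at least $\sum_nF_n\,\mathrm{KL}(\theta_n^+\Vert\theta_n)$. Also,

$$\partial_{n,a}\mathcal{LL}-F_n=F_n\,\frac{\theta_n^+(a)-\theta_n(a)}{\theta_n(a)}.$$

Near any positive point, these facts and Pinsker's inequality give constants $c,c'>0$ such that

$$\mathcal{LL}(\theta^+)-\mathcal{LL}(\theta)\ge c\,\|\theta^+-\theta\|^2,\qquad\|\theta^+-\theta\|\ge c'\,\|\nabla\mathcal{LL}(\theta)\|.\tag{3}$$

Here the gradient is taken within the product of simplices. In particular, EM strictly improves every non-stationary positive point.

*Proof of Proposition 5.* We follow the standard argument of [1]. Near the trap, $D(\theta)=\mathcal{LL}(p)-\mathcal{LL}(\theta)$ is analytic and nonnegative. Łojasiewicz's gradient inequality gives $\|\nabla D\|\ge c''D^\rho$ on a neighborhood, for some $c''>0$ and $\rho\in(0,1)$. The EM map is continuous and fixes the trap, so it maps a small ball $B$ around the trap into this neighborhood.

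Let $\theta\in B$. If $D(\theta)=0$, then $\theta$ is a fixed point. Otherwise, concavity and (3) give

$$D(\theta)^{1-\rho}-D(\theta^+)^{1-\rho}\ge(1-\rho)\frac{D(\theta)-D(\theta^+)}{D(\theta)^{\rho}}\ge(1-\rho)\,cc'c''\,\|\theta^+-\theta\|.$$

By telescoping, the trajectory from $\theta_0$ has length $O(D(\theta_0)^{1-\rho})$ up to and including its first exit from $B$. If $\theta_0$ is close enough to the trap, it therefore never exits, and $D\ge0$ throughout. ∎

### A.2 Silent Noise

*Proof of Lemma 1.* (a) We use induction from the inputs upward. For a sum or input unit, we claim that

$$\hat p_{n^j}=p_n+y_{\lambda(n)}(j)\,\phi_n,\qquad \phi_n=\begin{cases}\eta_n&\text{for an input,}\\ \sum_{c,i}\eta_n(c^i)\,\hat p_{c^i}&\text{for a sum.}\end{cases}\tag{4}$$

For an input, this is (2). For a sum, it holds because the copies of each child $c$ average to $p_c$. In both cases, (1) shows that the copies of $n$ average to $p_n$.

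For a product, expand $\prod_c(p_c+y_{\lambda(c)}(j)\phi_c)$ and average over $j$. The labels are distinct, so (1) removes every term except $\prod_cp_c$.

(b) Take $\eta_n=\theta'_n-\theta_n$ at inputs and $\eta_n(c^i)=\theta_n'(c)\mathbf 1[i=1]-\theta_n(c)/m$ at sums. Since $y_i(1)=1$ for all $i$, the first copies form a circuit with parameters $\theta'$. ∎

*Proof of Theorem 1.* Fix parameters $\theta'$ with distribution $p'$. After applying silent noise, move the root weights toward the vector that puts weight $\theta'_r(c)$ on $c^1$. By Lemma 1(a), the derivative of the log-likelihood in this direction is

$$\gamma(\eta)=\sum_x\frac{p^*(x)}{p(x)}\sum_c\theta'_r(c)\,\hat p_{c^1}(x)-1 .$$

This is a polynomial in $\eta$. By Lemma 1(b), one of its values is $\sum_xp^*(x)p'(x)/p(x)-1$.

If $p\ne p^*$, choose $x$ with $p^*(x)>p(x)$. Let all inputs of $\theta'$ be point masses consistent with $x$, so that $p'=\delta_x$. Then $\gamma$ is not the zero polynomial, and $\gamma(\eta)\ne0$ for almost every $\eta$.

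There are thus non-stationary points with log-likelihood $\mathcal{LL}(p)$ arbitrarily close to the grown point, so it is not a local maximum. By (3), EM strictly improves each of them. ∎

*Proof of Corollary 1.* Give emissions label 1 and transitions label 2, and use the same $\eta$ at every time step. Then (2) is time-homogeneous, and so is the $\eta$ in Lemma 1(b) when $\theta'$ is. Take a homogeneous $\theta'$ with higher likelihood. By Jensen's inequality,

$$\sum_xp^*(x)\frac{p'(x)}{p(x)}\ge e^{\mathcal{LL}(p')-\mathcal{LL}(p)}>1 .$$

So $\gamma$ is a nonzero polynomial in the tied noise, and we conclude as before. ∎

### A.3 Sufficiency in Theorem 2

The parameters of a latent tree correspond homeomorphically to its pairwise marginals on edges. Neither these marginals nor their values at the grown point depend on the root. We may therefore root $T$ at a node of largest degree. By hypothesis, the *top products*, which are the children of $r$, then have fan-in at most $m+1$. All other products have fan-in at most $m-1$.

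Assume $p\ne p^*$. Apply silent noise to all units strictly below the children of the top products. Choose one top product $c$, with children $n_1,\dots,n_k$. Give $n_i^j$ the parameters $\theta_{n_i}^{[m]}+u_i(j)\eta_{n_i}$, where the vectors $u_i\in\mathbb R^m$ will be chosen later. Give $c^j$ the root weight $\theta_r(c)w_j$, where $w$ is close to uniform and $w_1\ne w_2$.

As in (4), the unit $n_i^j$ computes $p_{n_i}+u_i(j)\phi_{n_i}$. Hence

$$\hat p-p=\theta_r(c)\sum_{\emptyset\ne S\subseteq[k]}M_S\,\Phi_{c,S},\qquad M_S=\mathbb E_w\prod_{i\in S}u_i,\qquad\Phi_{c,S}=\prod_{i\in S}\phi_{n_i}\prod_{i\notin S}p_{n_i}.$$

Put $\gamma_{c,S}=\sum_xp^*(x)\Phi_{c,S}(x)/p(x)$, which is a polynomial in $\eta$. Take $x$ with $p^*(x)>p(x)$, and take the $\eta$ of Lemma 1(b) for $p'=\delta_x$. Then $\phi_n=p'_n-p_n$, so

$$\sum_c\theta_r(c)\sum_{S\neq\emptyset}\gamma_{c,S}=\frac{p^*(x)}{p(x)}-1\ne0 .$$

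Some $\gamma_{c,S}$ is therefore a nonzero polynomial. Fix this $c$ and an arbitrarily small $\eta$ at which the polynomial is nonzero. For this $c$ and $\eta$, replace $S$ by an inclusion-minimal nonempty set with $\gamma_{c,S}\ne0$, and set $u_i=0$ for $i\notin S$. Expanding the logarithm gives

$$\mathcal{LL}(\hat p)-\mathcal{LL}(p)=\theta_r(c)\,\gamma_{c,S}\,M_S+O\Big(\max_{\emptyset\ne S'\subseteq S}M_{S'}^2\Big).\tag{5}$$

Now use the Helmert vectors for $w$, and let $\tau\to0$.

- If $|S|=1$, take $u_i=\tau\mathbf 1$. Then $M_S=\tau$, and the error in (5) is $O(\tau^2)$.
- If $|S|=2$, take both vectors equal to $\tau y_1$. Then $M_S=\tau^2\,\mathbb E_wy_1^2$, and the error is $O(\tau^4)$.
- If $3\le|S|\le m+1$, take three vectors equal to $\tau y_1$. Let the others be $\delta y_2,\dots,\delta y_{|S|-2}$, for a small fixed $\delta>0$. By (1), $M_{S'}=0$ unless $S'$ contains at least two of the first three vectors, so the error is $O(\tau^4)$. Meanwhile, $M_S=\delta^{|S|-3}\tau^3\,\mathbb E_wy_1^3$, and $\mathbb E_wy_1^3=w_1(1-w_1^2/w_2^2)\ne0$.

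In each case the first term of (5) dominates, and negating one $u_i$ if necessary makes it positive. All perturbations were arbitrarily small, so the grown point is not a local maximum. ∎

### A.4 Necessity in Theorem 2, and Proposition 4

**Lemma 2 (Building a trap).** Let $g\not\equiv0$ be a function of the observed variables with $\hat{\mathbb E}g=O(\epsilon^2)$. Then the grown point is a trap for $p^*=p\,(1+\beta g)$ for all small $\beta>0$. If $\hat{\mathbb E}g=O(\epsilon^3)$ and $g>-1$, one may take $\beta=1$.

*Proof.* At the grown point $\epsilon=0$, so $\mathbb E_pg=0$ and $p^*$ is a distribution. Put $s=\hat p/p-1$. We have $\log(1+s)\le s-s^2/4$ for $|s|<1$, and $\mathbb E_ps^2\ge\epsilon^2$. Therefore

$$\mathcal{LL}(\hat p)-\mathcal{LL}(p)\le\beta\,\hat{\mathbb E}g-\tfrac14\min_x\big(1+\beta g(x)\big)\,\epsilon^2 .$$

In both cases the right side is at most zero near the grown point. ∎

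**Lemma 3 (Too many vectors).** Let $m\ge2$, and equip $\mathbb R^m$ with $\langle a,b\rangle=\mathbb E_w[ab]$. Let $\mu_1,\dots,\mu_m$ have norms $t_i\le1$. Suppose that, for all $i\ne i'$,

$$|\langle\mu_i,\mathbf 1\rangle|\le\delta+\frac{t_i}{2m},\qquad|\langle\mu_i,\mu_{i'}\rangle|\le\delta+\frac{t_it_{i'}}{2m}.$$

Then $t_it_{i'}\le2m\delta$ for some $i\ne i'$. If $m+2$ vectors satisfy the same hypotheses, then $\prod_it_i\le(2m\delta)^2$.

*Proof.* We may assume that all $t_i>0$. The $m+1$ unit vectors $\mathbf 1,\mu_1/t_1,\dots,\mu_m/t_m$ are dependent, so their Gram matrix is not strictly diagonally dominant. Some off-diagonal entry therefore has absolute value at least $1/m$. This gives $t_i\le2m\delta$ or $t_it_{i'}\le2m\delta$, and either suffices. Given $m+2$ vectors, find one such pair, remove it, and find another. ∎

*Proof of necessity in Theorem 2.* Use one state per hidden node and uniform $\pm1$ inputs. A *branch* of a hidden node $v$ is a component of $T-v$, and every branch contains an observed variable.

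Choose variables $X_i$ in distinct branches of $v$. Let $\mu_i=\hat{\mathbb E}[X_i\mid Z_v]\in\mathbb R^m$, and let $w$ be the law of $Z_v$. By conditional independence,

$$\langle\mu_i,\mathbf 1\rangle=\hat{\mathbb E}X_i,\qquad\langle\mu_i,\mu_{i'}\rangle=\hat{\mathbb E}X_iX_{i'}.$$

Both are at most $\epsilon$ in absolute value, so Lemma 3 applies with $\delta=\epsilon$. Since $w$ is near uniform, $\|\mu_i\|_\infty=O(t_i)$.

If $\sum_v(\deg v-m)_+\ge2$, one of two cases holds.

*Some node has degree at least $m+2$.* Let $g$ be the product of $m+2$ variables from distinct branches. Then $|\hat{\mathbb E}g|\le\prod_i\|\mu_i\|_\infty=O(\epsilon^2)$.

*Two nodes $v,v'$ have degree at least $m+1$.* Each has $m$ branches that avoid the other. Let $g$ be the product of one variable from each of these $2m$ branches. The variables are independent given $(Z_v,Z_{v'})$. By Lemma 3, each group of $m$ contributes a factor $O(\epsilon)$, so again $\hat{\mathbb E}g=O(\epsilon^2)$.

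Lemma 2 gives a trap in both cases. ∎

*Proof of Proposition 4.* Take one uniform $\pm1$ input unit per variable. For each pair of variables, build a binary tree of products over these same $d$ inputs in which the pair are siblings. Put a one-child sum unit between consecutive products, and let the root mix the trees.

Sampling from the grown circuit visits one copy $J_i$ of the $i$-th input. Let $\mu_i(j)$ be the mean of its $j$-th copy. Use uniform $w$, and put $\bar\mu_i=\langle\mu_i,\mathbf 1\rangle$. At the grown point, $J_i$ and $J_{i'}$ are equal and uniform when the sampled tree makes them siblings, which has probability $\rho_{ii'}>0$. Otherwise they are independent and uniform. Hence, near the grown point,

$$\hat{\mathbb E}X_i=\bar\mu_i+o(t_i),\qquad\hat{\mathbb E}X_iX_{i'}=\rho_{ii'}\langle\mu_i,\mu_{i'}\rangle+(1-\rho_{ii'})\bar\mu_i\bar\mu_{i'}+o(t_it_{i'}).$$

It follows that $\bar\mu_i=O(\epsilon)+o(t_i)$ and $\langle\mu_i,\mu_{i'}\rangle=O(\epsilon)+o(t_it_{i'})$. Lemma 3 gives $\hat{\mathbb E}[X_1\cdots X_{m+2}]=O(\epsilon^2)$, and Lemma 2 gives a trap. ∎

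### A.5 Proof of Theorem 3

We use two published results.

**Fact 1 (Kneser-type inequality [10, 11]).** Let $\Gamma$ be finite, and let $U_1,\dots,U_m\subseteq\mathbb R^\Gamma$ be subspaces containing $\mathbf 1$. Let $W$ be the span of the entrywise products $u_1\cdots u_m$ with $u_i\in U_i$. If no nonempty proper subset $\Gamma'$ satisfies $\mathbf 1_{\Gamma'}W\subseteq W$, then

$$\dim W\ge1+\sum_i(\dim U_i-1).$$

**Fact 2 (Effective Łojasiewicz inequality [14]).** Let $F,G$ be real polynomials, and let $B$ be a closed ball on which $F=0$ implies $G=0$. Then $|G|\le C|F|^{\alpha}$ on $B$ for some constant $C$. The exponent $\alpha>0$ can be chosen to depend only on the degrees and the number of variables.

In a nondegenerate model, the matrix of conditional probabilities of any observed $X$ given any hidden $Z_v$ has rank $h$. So every function of $Z_v$ has the form $\mathbb E[\phi(X)\mid Z_v]$, where $\mathbb E$ refers to the original model.

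For a function $\phi$ of the observed variables, write $\hat\phi=\hat{\mathbb E}[\phi\mid Z_v]\in\mathbb R^{hm}$. Call $\phi$ *null at $v$* if $\mathbb E[\phi\mid Z_v]=0$.

**Lemma 4 (Bottleneck).** Let $B_0,\dots,B_m$ be distinct branches of $v$ in a nondegenerate model. There is a neighborhood of the grown point in which $\hat p=p$ implies the following, for all functions $\psi_i$ on $B_i$ that are null at $v$.

(i) $\hat\psi_1\cdots\hat\psi_m=0$.

(ii) For every $f\in\mathbb R^{hm}$, there is a function $\phi$ on $B_1\cup\dots\cup B_m$ with $\hat\phi=\hat\psi_1\cdots\hat\psi_{m-1}f$.

*Proof.* We place both models on $\Omega=[h]\times\{0,\dots,m\}$. The point $(z,0)$ is the original state $z$, and $(z,j)$ is its $j$-th copy. Let $\pi$ and $\hat\pi$ be the two laws of $Z_v$. Put $\omega(z,0)=-\pi(z)$ and $\omega(z,j)=\hat\pi(z,j)$ for $j\ge1$.

Each function $\phi$ gives a vector in $\mathbb R^\Omega$, consisting of its conditional expectations in the two models. Let $U_i$ be the space of vectors given by functions on $B_i$. Let $W$ be the span of the products $u_1\cdots u_m$ with $u_i\in U_i$. By conditional independence, $W$ is the space given by functions on $B_1\cup\dots\cup B_m$, and $\hat p=p$ implies

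$$\sum_{s\in\Omega}\omega(s)\,a(s)\,b(s)=0\qquad\text{for all }a\in U_0,\ b\in W.\tag{6}$$

For each $i$ and $z$, fix a function on $B_i$ whose original conditional expectation is the indicator of $z$. Its vector $a_{i,z}\in U_i$ satisfies

$$a_{i,z}(z',0)=\mathbf 1[z=z'],\qquad a_{i,z}(z',j)=\mathbf 1[z=z']+o(1)\quad(j\ge1).$$

The sets $\Gamma$ with $\mathbf 1_\Gamma W\subseteq W$ form a Boolean algebra, whose atoms partition $\Omega$. Fix an atom $\Gamma$. Since $\mathbf 1\in W$, we may apply (6) with $a=a_{0,z}$ and $b=\mathbf 1_\Gamma$. If $\Gamma$ contains $n_z$ copies of $z$, this gives

$$\pi(z)\Big(\frac{n_z}{m}-\mathbf 1[(z,0)\in\Gamma]\Big)=o(1).$$

The bracket is a multiple of $1/m$, so it vanishes near the grown point. Thus $\Gamma=H\times\{0,\dots,m\}$ for some $H\subseteq[h]$.

We now bound $\dim W|_\Gamma$ from both sides. Equation (6) with $a=a_{0,z}$ determines $b(z,0)$ from the values of $b$ on the copies. So restriction from $\mathbf 1_\Gamma W$ to $H\times[m]$ is injective, and $\dim W|_\Gamma\le m|H|$.

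On the other hand, the vectors $a_{i,z}$ with $z\in H$ are independent on $H\times\{0\}$, where the vector of $\psi_i$ vanishes. Hence $\dim U_i|_\Gamma\ge|H|$, with strict inequality if $\hat\psi_i$ is not identically zero on $H\times[m]$. Let $\kappa$ be the number of such $i\in[m]$. Fact 1 gives

$$m|H|\ \ge\ \dim W|_\Gamma\ \ge\ 1+m(|H|-1)+\kappa .$$

So $\kappa\le m-1$ on every atom, which proves (i).

If $\hat\psi_1\cdots\hat\psi_{m-1}$ is nonzero somewhere on $H\times[m]$, then $\kappa=m-1$ and $\dim W|_\Gamma=m|H|$. The restriction from $\mathbf 1_\Gamma W$ to $\mathbb R^{H\times[m]}$ is then onto. Summing over these atoms proves (ii). ∎

*Proof of Theorem 3.* Call a hidden node *marked* if its degree exceeds $m$. Since $q>h$, each observed variable $X$ has a function $\psi_X\not\equiv0$ whose mean is zero under every emission distribution of $X$. It is null at every hidden node.

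**Step 1: one marked node.** Let $v$ be marked, and choose variables $X_0,\dots,X_m$ in distinct branches. Marginalizing everything else leaves a nondegenerate model on a star. The parameters of its grown version depend continuously on those of the full grown circuit, and grown points correspond.

Root the star at $v$. Apply Fact 2 on a small ball around its grown point, within the affine space of normalized parameters. Take $F$ to be the squared Euclidean distance between the two distributions of $(X_0,\dots,X_m)$, so that $F\le\epsilon^2$. Take $G$ to be any entry of $\hat\psi_{X_1}\cdots\hat\psi_{X_m}$. Lemma 4(i) supplies the hypothesis of Fact 2, and we obtain

$$\|\hat\psi_{X_1}\cdots\hat\psi_{X_m}\|_\infty=O(\epsilon^{\alpha}),\tag{7}$$

where $\alpha>0$ depends only on $m,h,q$.

**Step 2: three marked nodes on a path.** Let $v_1,v_2,v_3$ be marked nodes that occur in this order on a path. At each $v_t$, choose $m-1$ *side variables* from distinct branches off the path. Let $\Psi_t$ be the product of their functions $\psi_X$. Put

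$$D_t=\mathrm{diag}\big(\hat{\mathbb E}[\Psi_t\mid Z_{v_t}]\big),$$

and let $A_t$ be the grown transition matrix from $v_t$ to $v_{t+1}$.

Choose one more variable in an unused branch of $v_1$ that avoids $v_2$, and likewise for $v_3$. Marginalizing everything else leaves a nondegenerate model with three hidden nodes, each of degree $m+1$. Suppose that its grown version is near the grown point and has the original distribution. We claim that $D_1A_1D_2A_2D_3=0$.

Let $f\in\mathbb R^{hm}$. Apply Lemma 4(ii) at $v_3$, with $B_0$ the branch containing $v_2$. It gives $D_3f=\hat{\mathbb E}[\phi\mid Z_{v_3}]$ for a function $\phi$ of the variables attached to $v_3$. Therefore

$$A_1D_2A_2D_3f=\hat{\mathbb E}[\Psi_2\phi\mid Z_{v_1}].$$

The function $\Psi_2\phi$ lies on one branch of $v_1$. It is null at $v_1$, because $m\ge2$ ensures that $\Psi_2$ has at least one factor. Apply Lemma 4(i) at $v_1$ to this function and the $m-1$ side functions. It gives $D_1A_1D_2A_2D_3f=0$, as claimed.

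Root the reduced model at $v_1$, so that these matrices are polynomial in its parameters. Applying Fact 2 as in Step 1, and decreasing $\alpha$ if necessary, we obtain

$$\|D_1A_1D_2A_2D_3\|=O(\epsilon^\alpha).\tag{8}$$

**Step 3: many marked nodes.** Let $L=\max(2,\lceil3/\alpha\rceil)$ and $N=3L^2$. Consider the smallest subtree $T'$ containing all marked nodes.

Suppose that $T'$ has at least $L$ leaves. Each is marked and has $m$ branches disjoint from $T'$. For $L$ of these leaves, choose one variable in each of $m$ such branches, and let $g$ be the product of their functions $\psi_X$. The variables are independent given the hidden states on $T'$. So (7) gives $\hat{\mathbb E}g=O(\epsilon^{\alpha L})$.

Otherwise, $T'$ is covered by fewer than $L$ paths, and one of them contains marked nodes $v_1,\dots,v_{3L}$. Let $g=\Psi_1\cdots\Psi_{3L}$. With $\hat\pi$ the law of $Z_{v_1}$, we have

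$$\hat{\mathbb E}g=\hat\pi^{\top}D_1A_1D_2\cdots A_{3L-1}D_{3L}\mathbf 1 .$$

Applying (8) to $L$ disjoint consecutive triples again gives $\hat{\mathbb E}g=O(\epsilon^{\alpha L})$.

In both cases $g\not\equiv0$ and $\hat{\mathbb E}g=O(\epsilon^3)$, so Lemma 2 gives a trap. ∎

**The cost of a trap.** Take a chain with $h=1$, uniform $\pm1$ inputs and $m=2$. The path case above shows that $\chi_S=\prod_{i\in S}X_i$ satisfies $\hat{\mathbb E}\chi_S=O(\epsilon^3)$ for every set $S$ of at least $3L$ interior variables. Choose $\lfloor(d-2)/(3L)\rfloor$ disjoint such blocks $S$, and let

$$p^*=2^{-d}\prod_S\big(1+\tfrac12\chi_S\big).$$

Every nonconstant term in the expansion is a parity of at least $3L$ interior variables, so Lemma 2 applies with $\beta=1$. The grown point is a trap. Each block contributes the same positive amount to $\mathrm{KL}(p^*\Vert p)$, so $\mathcal{LL}(p^*)-\mathcal{LL}(p)=\Omega(d)$.
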